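# What Is an LLM Call Worth? The Optimal Effort–Regret Trade-off in Recourse Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recourse bandit, a learner gives each of $T$ patients one of $K$ treatments, together with an adjustment to the $d_M$ mutable coordinates of a $d$-dimensional context. We ask how small the regret can be when an $\eta$-suboptimal large language model (LLM) may be called at most $Q=qK$ times. For linear rewards, the answer up to logarithmic factors is
$$
\frac{d_M\sqrt{KT}}{1+q}+\frac{\sqrt{dKT}}{\sqrt{1+q/d}}+\min\Big\{\eta T,\ (d_M+\sqrt d)\sqrt{KT}\Big\}.
$$
We prove the upper bound for every recourse norm, and a matching lower bound for box constraints under explicit conditions on the dimensions, horizon and budget. Calls therefore reduce the cost of learning recourses and the cost of learning treatments at different rates, with a plateau in between. We also show that the effort and regret guarantees stated for LIBRA (Cao, Gao, Keyvanshokooh and Ma 2026) fail on a two-treatment example. Our algorithm attains the regret stated there with a factor of $T/K$ fewer calls than were claimed.

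## 1. Introduction

A treatment plan often pairs a drug with a change in diet or exercise. Cao et al. (2025, 2026) model the joint choice as a *recourse bandit*. Their algorithm LIBRA hands a patient to an LLM whenever the bandit's confidence interval is wide. For an $\eta$-suboptimal LLM, they state a regret of $\tilde O(\min\{\eta T,d\sqrt{KT}\})$ with $\tilde O(d^2K/\eta^2)$ calls.

These two statements are never informative together. The LLM improves the regret bound exactly when $\eta T<d\sqrt{KT}$, and this is exactly when $d^2K/\eta^2>T$. Whenever the advice helps, the effort bound permits a call for every patient.

This leads to our research question: *how much regret can a given number of LLM calls remove, and how should the calls be spent?*

### 1.1. Main Contributions and Results

1. **Limits of Confidence Gating.** LIBRA can call the LLM in every round and incur linear regret (Proposition 1). Its per-patient guarantee is valid, but any policy with that guarantee may need $T/2$ calls (Proposition 2).

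2. **SCALE: An Algorithm for Every Budget.** We attain the displayed rate (Theorem 1). The algorithm explores only to a precision set by the budget. It calls the LLM at random times, and also when a treatment that the LLM has never recommended comes closer to the lead than ever before.

3. **Matching Lower Bounds.** All three terms are necessary, and the first two are necessary even for an exact LLM (Theorem 2).

4. **Optimal LLM Effort.** We determine the budget needed for a given target regret (Corollary 1). In particular, $\lceil d^2K^2/(\eta^2T)\rceil$ calls suffice for regret $\tilde O(\min\{\eta T,d\sqrt{KT}\})$.

### 1.2. Literature Review

Three lines of work bear on our question.

**Bandits with Limited Advice.** The closest work is Cao et al. (2026), whose lower bound places no limit on calls. Russo et al. (2024) show that $Q$ best-action queries give regret $\Theta(\min\{\sqrt T,T/Q\})$ under full feedback, and Bacchiocchi et al. (2026) treat bandit feedback. Those models have no contexts, and queries help only once $Q$ exceeds about $\sqrt T$. In ours, a budget that is polylogarithmic in $T$ already helps. Cutkosky et al. (2022) study initial hints in linear bandits. Sekhari et al. (2023) ration queries to an expert who follows a probabilistic model.

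**Learning from Recommended Actions.** Online inverse optimization learns from an expert's action in every round, without rewards. Sakaue et al. (2025) obtain logarithmic regret with the online Newton step of Hazan et al. (2007), and Sakaue (2026) and Gupta et al. (2026) settle the dependence on dimension. Subsampling such methods, as in label-efficient prediction (Cesa-Bianchi et al. 2005), gives regret proportional to $T/Q$. Our Step 4 is a subsampled version of Sakaue et al.'s method, with round-dependent projections as in Luo et al. (2016). Combining it with rewards improves $T/Q$ to $\sqrt{T/Q}$.

**Linear Bandits and Value Estimation.** We use layered elimination (Auer 2002, Chu et al. 2011), OFUL (Abbasi-Yadkori et al. 2011) and action centering (Greenewald et al. 2017). Our recourse lower bound rests on the difficulty of estimating an optimal value. On the Euclidean ball, this is easier than finding a good action (Maiti et al. 2026). For the cube, the preprint *Optimal-Value Estimation in Linear Bandits* (2026) shows that the moment-matching method of Lepski et al. (1999) and Cai and Low (2011) survives adaptive sampling. We use that idea and prove the version we need.

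## 2. Recourse Bandits with a Budget of LLM Calls

### 2.1. Budgeted Recourse Problem

We use the model of Cao et al. (2026) with the identity link. A context $x_t\in\mathbb R^d$ has $d_I$ immutable and $d_M\ge1$ mutable coordinates. A *recourse* is an adjustment in $\mathcal U=\{(0,u_M):\|u_M\|\le\gamma\}$, for a given norm. Playing treatment $a\in[K]$, $K\ge2$, with recourse $u$ yields
$$r_t=\theta_a^\top(x_t+u)+\xi_t .$$
The noise is i.i.d., centered and 1-sub-Gaussian. We assume $\|\theta_a\|_2\le1$, and $\|x_t+u\|_2\le1$ for all $u\in\mathcal U$. Define
$$
f_t(a)=\max_{u\in\mathcal U}\theta_a^\top(x_t+u),\qquad f_t^\star=\max_af_t(a),\qquad \mathrm{gap}_t(a)=f_t^\star-f_t(a).
$$
The *deficit* of a recourse is $\delta_a(u)=\max_{u'\in\mathcal U}\theta_a^\top(u'-u)$, which does not depend on the patient. The one-step regret of $(a,u)$ is $\mathrm{gap}_t(a)+\delta_a(u)\le2$, and $\mathsf{Regret}(T)$ is its expected sum.

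**LLM Calls.** Before acting in round $t$, the learner may call the LLM and see a pair $(b_t,v_t)\in[K]\times\mathcal U$. The LLM is *$\eta$-suboptimal* if each such pair has one-step regret at most $\eta$, and *exact* if $\eta=0$. Contexts and answers are arbitrary but fixed before play. At most $Q$ calls are allowed. We write $q=Q/K$ and
$$
\Psi(q)=\sqrt{KT}\left(\frac{d_M}{1+q}+\frac{d}{\sqrt{d+q}}\right).
$$
Throughout, $c$ and $C$ denote positive absolute constants.

### 2.2. Limits of Confidence Gating

LIBRA proposes the pair with the largest upper confidence bound. If the confidence interval of that pair is wider than a threshold $\Delta$, it plays the LLM's pair instead. The outcome it observes need not narrow the interval that caused the call.

**Proposition 1 (LIBRA Can Call Forever).** *For all $\eta,\Delta\in(0,1/2)$, there is an instance with $K=d=2$ and an $\eta$-suboptimal LLM on which LIBRA has regret $\eta T$ for every $T$. Whenever its confidence sets are valid, it calls the LLM in every round.*

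This contradicts the LLM-effort and improvement guarantees (Theorems 4 and 5) of Cao et al. (2026). Their proofs apply the elliptical potential lemma to the proposed pairs, whereas the design matrices contain the played pairs. Their warm-start guarantee, which bounds every patient's regret by $\max\{\eta,\Delta\}$, is correct. It cannot be kept with few calls.

**Proposition 2 (Protecting Every Patient Is Expensive).** *Let $K=2$, $d_I\ge17\log T+2$, and $\|u\|_2\le1/2$ on $\mathcal U$. Suppose that on every instance with an exact LLM, a policy keeps all $T$ one-step regrets below $1/32$ with probability at least $3/4$. Then on some such instance it makes at least $T/2$ calls in expectation.*

We therefore aim at cumulative regret.

## 3. Sparing Consultation Algorithm with Layered Elimination (SCALE)

**Motivation.** One recommendation of treatment $a$ reveals a recourse whose deficit is at most $\eta$ for all future patients. It says much less about which patients should receive $a$. Rewards cheaply rule out clearly bad treatments, so calls can be saved for close decisions.

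**Technical Challenges.** The LLM reveals a recourse only for the treatment it recommends. A treatment may look inferior merely because its recourse has not been learned, and the learner must time a call to coincide with a patient for whom it is best. The timing depends on past rewards, which threatens the independence that sharp confidence bounds require. We address this by letting information flow in only one direction through the algorithm.

### 3.1. The SCALE Algorithm

The algorithm is built from *cells*, each tied to one treatment $a$ and keeping its own data. On a request, a cell either plays a pair or returns an answer. **A round ends as soon as a pair is played.** Let $\beta=1+\sqrt{2\log(2T^5)}$.

(i) **Regression Cell with Precision $\epsilon$.** It keeps $V=I+\sum zz^\top$ and $\hat\theta=V^{-1}\sum zr$ over its own plays. A request specifies a recourse $u$, and we set $z=x_t+u$. If $\beta\|z\|_{V^{-1}}>\epsilon$, the cell plays $(a,u)$. Otherwise it returns $\hat\theta^\top z$.

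(ii) **Recourse Cell with Precision $\epsilon$ and Anchor $u^0\in\mathcal U$.** During its first $\lceil(C_0d_M\log T/\epsilon)^2\rceil$ requests, it runs OFUL on $(\mathcal U-u^0)/2$, where $C_0$ is the absolute constant in Appendix B.1. When OFUL proposes $(u-u^0)/2$, the cell draws a fair sign $\sigma$. It plays $(a,u)$ if $\sigma=1$ and $(a,u^0)$ otherwise, and reports $\sigma r_t$ to OFUL. On later requests it returns the average of the proposed recourses.

Let $w$ be the largest power of two not exceeding $dK/(2\Psi(q))$. Let $J$ be the smallest power of two with $J^2\ge1+d_M^2/d$. Set
$$
h=Jw,\quad W=J^2w,\quad \kappa=4W/q,\quad p=Q/(8T),\quad \alpha=10w,\quad \epsilon_\ell=2^{-\ell}.
$$

**Algorithm 1 (SCALE).** Each combination of step, level and treatment has its own cells, and treatments are visited in increasing order. Initialize the *endorsed set* $S=\emptyset$, the *records* $D_a=W$, the vector $\hat\Theta=0\in\mathbb R^{dK}$, and $\Sigma=\alpha^2I$. In round $t$:

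1. **Screen.** Set $A=[K]$ and $u_{a,0}=0$. For $\ell=1,\dots,\log_2(1/W)$ (no levels if $W\ge1$):
   - For each $a\in A$, request $u_{a,\ell}$ from a recourse cell with anchor $u_{a,\ell-1}$. Then request $\hat g_a$ from a regression cell at $u_{a,\ell}$. Both cells have precision $\epsilon_\ell$.
   - Remove from $A$ every $a$ with $\hat g_a<\max_{a'\in A}\hat g_{a'}-4\epsilon_\ell$.

   Write $u_a$ for the recourse of the last level. The *working recourse* $\bar u_a$ equals $u_a$ as long as $a\notin S$.

2. **Watch for records.**
   - (a) For each $a\in A$, request a new $\hat g_a$ from a regression cell at $u_a$ with precision $h$.
   - (b) If some $a\in A\cap S$ has fewer than $\lceil\beta^2/h^2\rceil$ calibration samples, play $(a,\bar u_a)$ and store the sample $r_t-\hat g_a$. Otherwise, for $a\in A$, let $\hat\Gamma_a$ be the mean of its samples, with $\hat\Gamma_a=0$ if $a\notin S$.
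   - (c) For $a\in A\setminus S$, compute the lag $G_a=\max_{a'\in A}(\hat g_{a'}+\hat\Gamma_{a'})-\hat g_a$. Say that $a$ *breaks its record* if $G_a\le D_a-\kappa$. Call the LLM if a record is broken, and otherwise call it with probability $p$. After a call, if $b_t\notin S$, add $b_t$ to $S$ and permanently set $\bar u_{b_t}=v_t$. If instead $b_t$ was already in $S$, set $D_a=G_a$ for each broken record. After either update, play $(b_t,v_t)$.

3. **Refine.** Set $B=A$. For $\ell=1,\dots,\log_2(1/w)$, request $\hat y_a$ for each $a\in B$ from a regression cell at $\bar u_a$ with precision $\epsilon_\ell$. Then remove every $a$ with $\hat y_a<\max_{a'\in B}\hat y_{a'}-3\epsilon_\ell$.

4. **Imitate.** Let $\phi_t(a)\in\mathbb R^{dK}$ contain $x_t+\bar u_a$ in block $a$ and zeros elsewhere.
   - Project $\hat\Theta$, in the norm $\|\cdot\|_\Sigma$, onto $\{\Theta:|\langle\Theta,\phi_t(a)-\phi_t(a')\rangle|\le5w\ \ \forall a,a'\in B\}$.
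   - Let $a_t$ maximize $\langle\hat\Theta,\phi_t(a)\rangle$ over $B$.
   - Call the LLM with probability $p$. If it is called and $b_t\in B\cap S$, set $g=\phi_t(a_t)-\phi_t(b_t)$, then $\Sigma\leftarrow\Sigma+gg^\top$, then $\hat\Theta\leftarrow\hat\Theta-\alpha\Sigma^{-1}g$.
   - Play $(a_t,\bar u_{a_t})$.

If a call would exceed the budget, SCALE plays arbitrarily from then on. If $q<12\log T$, it makes no calls. In that case it runs only Step 1, with $W$ the largest power of two not exceeding $\sqrt{K(d+d_M^2)/T}$, and then plays any $(a,u_a)$ with $a\in A$.

Apart from the optimistic step inside OFUL, which is the kind of problem LIBRA also solves, every step takes polynomial time.

### 3.2. Theoretical Performance Guarantees of SCALE

**Theorem 1 (Regret under a Budget).** *Let $T\ge dK$ and $0\le Q\le T$. For every recourse norm and every $\eta$-suboptimal LLM, SCALE makes at most $Q$ calls and satisfies*
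$$\mathsf{Regret}(T)\le12\eta T+C\,\Psi(q)\log^3T.$$
*When it is run with $Q=0$, the term $12\eta T$ is absent.*

SCALE does not use $\eta$. Knowing $\eta$ matters only for deciding whether to run it with budget $Q$ or budget $0$. The better choice has regret $\tilde O(\Psi(q)+\min\{\eta T,\Psi(0)\})$.

The two rates come from two different balances.

*(i) Treatments.* Exploring to precision $w$ costs about $dK/w$. Step 4 then learns from a fraction $p$ of the rounds and loses about $wdK/p$. Balancing gives $dK\sqrt{T/Q}$.

*(ii) Recourses.* Exploring to precision $W$ costs about $d_M^2K/W$. Random calls ensure that the LLM favors an unendorsed treatment in only $O(T/q)$ rounds. The record rule reduces the loss from the unknown recourse in each such round from $W$ to about $W/q$. Balancing against $WT/q^2$ gives $d_M\sqrt{KT}/q$.

### 3.3. Lower Bounds on Regret and LLM Effort

**Theorem 2 (Matching Lower Bound).** *Take the $\ell_\infty$ norm with $\gamma=1/(2\sqrt{d_M})$ and standard Gaussian noise. Suppose that $d_I\ge\max\{d_M,C\log T\}$, $T\ge Cd^3K$ and $Q\le T/(Cd)$. For every $\eta\ge0$ and every policy with at most $Q$ calls, some instance with an $\eta$-suboptimal LLM has*
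$$\mathsf{Regret}(T)\ge\frac{c}{\log^3T}\Big(\Psi(q)+\min\{\eta T,\Psi(0)\}\Big).$$

For an exact LLM and $d_M\asymp d$, the minimax regret thus passes through three regimes, up to logarithms.

| Calls per treatment | Minimax regret | What additional calls buy |
|---|---|---|
| $1\le q\le\sqrt d$ | $d\sqrt{KT}/q$ | Better recourses |
| $\sqrt d\le q\le d$ | $\sqrt{dKT}$ | No change in rate |
| $q\ge d$ | $d\sqrt{KT/q}$ | Better treatment choices |

**Corollary 1 (Optimal LLM Effort).** *Let $T\ge dK$ and $R\ge\eta T$. Regret $\tilde O(R)$ is attainable with*

- *no calls, if $R\ge\max\{d_M,\sqrt d\}\sqrt{KT}$;*
- *$\lceil d_MK\sqrt{KT}/R\rceil$ calls, if $R\ge\sqrt{dKT}$;*
- *$\lceil d^2K^2T/R^2\rceil$ calls, for every $R>0$.*

*Conversely, under the conditions of Theorem 2, a worst-case regret of at most $cR/\log^3T$ requires both $Q+K\ge d_MK\sqrt{KT}/R$ and $Q+dK\ge d^2K^2T/R^2$.*

Taking $R=\eta T$, the regret stated for LIBRA is attained with
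$$\min\big\{T,\lceil d^2K^2/(\eta^2T)\rceil\big\}\le\lceil dK/\eta\rceil$$
calls. Once $T$ exceeds $dK/\eta$, this total *decreases* with the horizon, because a longer horizon can absorb more exploration.

## 4. Conclusion and Future Work

We characterized the value of a limited number of LLM calls in linear recourse bandits. The first calls should be used to obtain recourses. Advice on treatment choice improves the worst-case rate only after about $d$ calls per treatment.

Our analysis does not cover nonlinear links or patients chosen adaptively. The lower bound concerns box constraints at one radius, and does not cover $d_M>d_I$ or budgets above order $T/d$. The recourse term may be smaller for the Euclidean norm, where optimal values are easier to estimate. We have not evaluated SCALE empirically.

## Appendix A. Proofs in Section 2

### A.1. Proof of Proposition 1

Take $d_I=d_M=1$, $\gamma=1/2$, $x_t=(1/2,0)$, $\theta_1=0$ and $\theta_2=(2\eta,0)$. The LLM always recommends treatment 1, which has regret $\eta$.

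While treatment 2 is unplayed, LIBRA's estimate for it is $0$, its design matrix is $\lambda I$, and its confidence radius is at least $\sqrt\lambda$. Every pair using treatment 2 therefore has upper confidence bound at least $1/2$ and interval width at least $1$. Any proposal of treatment 2 is overridden, so that treatment is never played and the regret is $\eta T$.

A proposal of treatment 1 must also have upper confidence bound at least $1/2$. If the confidence sets are valid, its lower bound is at most $0$. Its width then exceeds $\Delta$, so it too triggers a call. **Q.E.D.**

### A.2. Proof of Proposition 2

Let $m=\lceil17\log T\rceil$. Hoeffding's inequality for random sign vectors, with the union bound $T^2e^{-m/8}<1$, gives unit vectors
$$\omega_1,\dots,\omega_T\in\mathbb R^m\quad\text{with}\quad|\langle\omega_i,\omega_j\rangle|\le1/2\ \ (i\ne j).\tag{1}$$

The argument follows a familiar pattern from KWIK learning (Li et al. 2011). Pad all vectors with zeros, and take $x_t=\frac14(1,\omega_t)$ and $\theta_1=0$. In instance $0$, let $\theta_2=(-3/8,0)$. In instance $i\in[T]$, let $\theta_2=(-3/8,\omega_i/2)$. Treatment 2 has mean $1/32$ in round $i$ of instance $i$, and mean at most $-1/32$ in all other cases. The LLM returns the best treatment with recourse $0$.

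Let $E_i$ be the event that the policy uses treatment 1 in rounds $1,\dots,i$ and does not call in round $i$. Instances $0$ and $i$ produce the same observations on this event, so $\Pr_0(E_i)=\Pr_i(E_i)\le1/4$. In instance $0$, the policy always uses treatment 1 with probability at least $3/4$. It therefore calls in each round with probability at least $1/2$. **Q.E.D.**

## Appendix B. Proof of Theorem 1

Write $L=\log T$. Since $dK/\sqrt2\le\Psi(q)\le2d\sqrt{KT}$, we have $1/(8\sqrt T)\le w\le1$. There are therefore $O(KL)$ cells.

### B.1. Accuracy of the Cells

**Lemma 1.** *A regression cell with precision $\epsilon$ plays at most $CdL^2/\epsilon^2$ times. Moreover, the following hold on a "good event" of probability at least $1-C/T^2$.*

- *(a) Every answer of a regression cell is within its precision of $\theta_a^\top z$.*
- *(b) If a recourse cell has precision $\epsilon$ and is allotted $n$ plays, its proposals have total deficit at most $n\epsilon$. Its answer has deficit at most $\epsilon$.*
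- *(c) Every completed calibration satisfies $|\hat\Gamma_a-\theta_a^\top(\bar u_a-u_a)|\le2h$.*

*Proof.* A regression cell can play only if $\epsilon<\beta$. Each play multiplies $\det V$ by more than $1+\epsilon^2/\beta^2$, and $\det V\le(1+T)^d$. This gives the count.

Because the noise is i.i.d., we may give each cell and each calibration its own independent noise sequence. Order the components as they are met within a round, treating Steps 2(b) and 2(c) as one. Each component reads only the instance, its own coins, rewards and state, and the outputs of earlier components. Hence the whole sequence of requests to a regression cell is independent of that cell's noise. The requests alone determine which of them are played.

Condition on the requests. Then
$$z^\top(\hat\theta-\theta_a)=z^\top V^{-1}\textstyle\sum_s z_s\xi_s-z^\top V^{-1}\theta_a.$$
The first term is $\|z\|_{V^{-1}}$-sub-Gaussian, and the second has magnitude at most $\|z\|_{V^{-1}}$. So (a) fails with probability at most $T^{-5}$ per cell and round.

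In a recourse cell, $\sigma r_t$ has conditional mean $\theta_a^\top(u-u^0)/2$. Its deviation from that mean is $\sigma\theta_a^\top(x_t+(u+u^0)/2)+\sigma\xi_t$, which is conditionally $\sqrt2$-sub-Gaussian. We use Theorem 3 of Abbasi-Yadkori et al. (2011) in the following form. For actions and a parameter in the unit ball of $\mathbb R^{d_M}$, and such noise, with probability at least $1-T^{-5}$ the regret of OFUL after $n$ steps is at most $\frac12C_0d_ML\sqrt n$ for all $n\le T$. The total deficit is twice this regret, and $\delta_a$ is affine, so (b) follows.

The mean noise in a calibration exceeds $h$ in magnitude with probability at most $T^{-5}$. Together with (a), this gives (c). A union bound completes the proof. **Q.E.D.**

The complement of the good event contributes $O(1)$ to the regret.

### B.2. Regret Analysis

**Step 1: Screening.** On the good event, we claim that after level $\ell$,
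$$\{a:\mathrm{gap}_t(a)\le\epsilon_\ell\}\subseteq A\subseteq\{a:\mathrm{gap}_t(a)\le7\epsilon_\ell\}.$$
This holds for $\ell=0$. At level $\ell$, Lemma 1 gives $f_t(a)-2\epsilon_\ell\le\hat g_a\le f_t(a)+\epsilon_\ell$. The elimination threshold $4\epsilon_\ell$ then preserves both inclusions. At the end of Step 1, including when $W\ge1$,
$$\{\mathrm{gap}_t\le W\}\subseteq A\subseteq\{\mathrm{gap}_t\le7W\},\qquad\delta_a(u_a)\le W\ \ (a\in A).\tag{2}$$

Plays at level $\ell$ have gap at most $14\epsilon_\ell$, and anchors have deficit at most $2\epsilon_\ell$. By Lemma 1, the level costs at most $CK(d+d_M^2)L^2/\epsilon_\ell$. Step 1 therefore costs at most $CK(d+d_M^2)L^2/W$.

If $q<12L$, each remaining round costs at most $8W$. The total is at most $C\Psi(0)L^2\le C(1+q)\Psi(q)L^2$, which proves the theorem in this case. From now on $q\ge12L$, and Step 1 costs at most $CdKL^2/w$ by the choice of $J$.

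**Step 2: The Budget.** Records are nonnegative. A call caused by a broken record either enlarges $S$ or lowers a record by at least $\kappa$. There are thus at most $K+KW/\kappa\le Q/2$ such calls.

The number of random calls is dominated by a binomial variable with mean $2Tp=Q/4$. It exceeds $Q/2$ with probability at most $e^{-Q/12}\le1/T$. We may therefore ignore the budget stop at a cost of $O(1)$.

Let $Z$ count the rounds that reach Step 2(c) with $b_t\notin S$, whether or not a call is made. Each of them enlarges $S$ with conditional probability at least $p$. Hence
$$\mathbb EZ\le K/p=8T/q.\tag{3}$$

**Step 3: The Record Rule.** Work on the good event. By (2), a play in Step 2(a) costs at most $8W$. A play in Step 2(b) costs at most $\min\{7W,2\}+\eta$, and one in Step 2(c) costs at most $\eta$. Since $W/h^2=1/w$, these plays cost $CdKL^2/w$ in total, plus $\eta$ each.

If $\eta>W$, every later play costs at most $7W+\eta\le8\eta$, and the theorem follows from $dK/w\le4\Psi(q)$. So assume $\eta\le W$, which by (2) gives $b_t\in A$. Put
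$$y_t(a)=\theta_a^\top(x_t+\bar u_a),\qquad y_t^\star=\max_{a\in A}y_t(a).$$
An endorsed recourse has deficit at most $\eta$, so
$$b_t\in S\ \Longrightarrow\ y_t^\star\ge y_t(b_t)\ge f_t^\star-2\eta.\tag{4}$$
For $a\in A\setminus S$, Lemma 1 gives $|G_a-(y_t^\star-y_t(a))|\le4h$.

We claim that the record of every $a\in A\setminus S$ bounds its deficit:
$$\delta_a(u_a)\le D_a+4h+2\eta.\tag{5}$$
This holds initially by (2). The record changes only when $b_t\in S$. In that case (4) gives
$$\delta_a(u_a)=f_t(a)-y_t(a)\le y_t^\star+2\eta-y_t(a)\le G_a+4h+2\eta,$$
so (5) is preserved.

Now consider a round that passes Step 2, so that no record is broken. Let $a$ be an optimal treatment. If $a\in S$, then $f_t^\star-y_t^\star\le\eta$. Otherwise, (5) gives
$$f_t^\star-y_t^\star=\delta_a(u_a)-(y_t^\star-y_t(a))\le D_a-G_a+8h+2\eta\le\kappa+8h+2\eta.$$
Combining this with (4),
$$f_t^\star-y_t^\star\le2\eta+(\kappa+8h)\mathbf 1\{b_t\notin S\}.\tag{6}$$
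It remains to bound the losses $e_t=y_t^\star-y_t(a_t)\in[0,2]$, where $a_t$ is the treatment played.

**Step 4: Refinement and Imitation.** On the good event, the same induction as before shows that after level $\ell$ of the refinement,
$$\{a\in A:y_t^\star-y_t(a)\le\epsilon_\ell\}\subseteq B\subseteq\{a:y_t^\star-y_t(a)\le5\epsilon_\ell\}.$$
The refinement plays therefore contribute at most $CdKL^2/w$ to $\sum e_t$, and each imitation round has $e_t\le5w$.

If $2\eta>w$, then $e_t\le10\eta$ in imitation rounds. Suppose that $2\eta\le w$. By (4), $b_t\in S$ now implies $b_t\in B$. Let $\mathcal T$ be the set of imitation rounds with $b_t\in B\cap S$. The other imitation rounds contribute at most $5wZ$.

Let $\Theta^\star=(\theta_1,\dots,\theta_K)$ and $\Phi=\|\hat\Theta-\Theta^\star\|_\Sigma^2$. Initially $\Phi\le\alpha^2K$. The constraint sets contain $\Theta^\star$, so projections do not increase $\Phi$. With $X=\langle g,\hat\Theta-\Theta^\star\rangle$, an update changes $\Phi$ by
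$$X^2-2\alpha X+\alpha^2\|g\|^2_{(\Sigma+gg^\top)^{-1}}.$$
The constraints give $|X|\le\alpha$. The choice of $a_t$ and (4) give $X\ge e_t-2\eta$, and in particular $|X|\le X+4\eta$. Hence
$$2\alpha X-X^2\ge\alpha(X-4\eta)\ge\alpha(e_t-6\eta).$$
The terms $\|g\|^2_{(\Sigma+gg^\top)^{-1}}$ sum to at most the total increase in $\log\det\Sigma$, which is at most $dK\log(1+2T/\alpha^2)$. Writing $\zeta_t$ for the coin of the imitation step, we obtain on the good event
$$\sum_{t\in\mathcal T}\zeta_t(e_t-6\eta)\le CwdKL.$$
Off the good event, this sum is at most $2T$. Both $e_t$ and membership in $\mathcal T$ are determined before $\zeta_t$ is drawn. Taking expectations and using $1/p\le T$,
$$\mathbb E\sum_{t\in\mathcal T}(e_t-6\eta)\le CwdKL/p+C.$$
Together with (3) and $e_t\le5w$, this shows that in either case the imitation rounds contribute at most $CwTL\min\{1,d/q\}+C$ to $\mathbb E\sum e_t$, plus $10\eta$ each.

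**Putting Everything Together.** By (3) and (6),
$$\mathsf{Regret}(T)\le12\eta T+CL^2\left[\frac{dK}w+wT\left(\frac{J^2}{q^2}+\frac Jq+\min\Big\{1,\frac dq\Big\}\right)\right].$$
We have $J^2\le4(1+d_M^2/d)\le8d$. If $q\le d$, then $J/q\le J^2/q^2+1$. If $q>d$, then $J/q\le3d/q$. The inner parenthesis is therefore at most
$$C\left(\frac{d_M^2}{d(1+q)^2}+\frac d{d+q}\right)\le\frac{C\,\Psi(q)^2}{dKT}.$$
Since $w$ is within a factor of four of $dK/\Psi(q)$, the bracket is at most $C\Psi(q)$. **Q.E.D.**

## Appendix C. Proofs of Theorem 2 and Corollary 1

We construct random instances in which a default treatment is optimal until a hidden block of patients arrives. A learner must call during that block, pay to locate it from rewards, or miss it.

### C.1. Common Construction

Treatment $K$ is the default, with $\theta_K=0$. A context has a *tag* $a'\in[K]$ and a *payload* $z\in\mathbb R^{d_I-m-1}$ with $\|z\|_2\le1$. Using the vectors in (1), set
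$$x=\big(\tfrac14,\ \tfrac14\omega_{a'},\ \tfrac14z,\ 0\big),\qquad\theta_a=\big(-\tfrac12-4\tau,\ \tfrac12\omega_a,\ 4\pi_a,\ \theta_{a,M}\big)\quad(a<K).$$
The mean reward of $(a,u)$ is
$$\tfrac18\big(\langle\omega_a,\omega_{a'}\rangle-1\big)-\tau+\pi_a^\top z+\theta_{a,M}^\top u_M.\tag{7}$$
We will keep $|\tau|$, $\|\pi_a\|_2$ and $\|\theta_{a,M}\|_2$ at most $1/100$. The norm constraints then hold, and a treatment $a<K$ different from the tag has mean at most $-1/32$.

The horizon is split into $P$ *phases*. Each has one tag and consists of $N=64\lceil1+Q/P\rceil$ equal *blocks*. Leftover rounds come last and have tag $K$ and payload $0$. The LLM is exact, and answers $(K,0)$ whenever that pair is optimal.

Each phase has independent hidden data, including an index $i^\star$ uniform on $[N]$. In both constructions below:

- The answers in a phase depend only on that phase's hidden data.
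- Those data affect rewards only through designated plays, called the *probes* of the phase.
- Each play is a probe of at most one phase.

The *charge* of a phase is the regret in rounds that belong to it or probe it. The total regret is at least half the sum of the charges.

Fix a phase and an integer $n$. The *silent run* uses the same instance, seed and noise as the real run, except that the LLM answers $(K,0)$ throughout this phase. Let $\mathcal H$ be its transcript, including the seed, stopped after the $n$th probe or at the end of the phase, whichever comes first.

**Lemma 2.** *Suppose that every phase satisfies the following.*

- *(A) Given the hidden data of the other phases, the laws of $\mathcal H$ under $i^\star=1,\dots,N$ are all within total variation $1/16$ of a common law.*
- *(B) On an event $\mathcal G$ of probability at least $15/16$, the default is optimal in all blocks of the phase before $i^\star$.*

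*Let $\mathcal E$ be the event that $\mathcal G$ holds and $\mathcal H$ has no call in block $i^\star$. Then $\Pr(\mathcal E)\ge1/2$ for at least half of the phases. On $\mathcal E$, the real run agrees with $\mathcal H$ until the $n$th probe or the end of block $i^\star$, whichever comes first.*

*Proof.* On $\mathcal G$, the runs agree until the first call in or after block $i^\star$. This proves the last claim.

Say that a block is *watched* if $\mathcal H$ has a call in it and fewer than $N/4$ calls in earlier blocks of the phase. At most $N/4$ blocks are watched. By (A), block $i^\star$ is watched with probability at most $1/4+1/16$.

At least half of the phases receive at most $2Q/P\le N/32$ real calls in expectation. Such a phase receives $N/4$ or more with probability at most $1/8$. On $\mathcal G\setminus\mathcal E$, either this happens or block $i^\star$ is watched. Hence $\Pr(\mathcal E)\ge\frac{15}{16}-\frac5{16}-\frac18=\frac12$. **Q.E.D.**

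Let $\mathcal E_1$ be the part of $\mathcal E$ on which $\mathcal H$ has fewer than $n$ probes by the end of block $i^\star$. Let $\mathcal E_2=\mathcal E\setminus\mathcal E_1$.

### C.2. Part 1: The Contextual Term

**Construction.** Divide the payload into $s=\lfloor(d_I-1)/m\rfloor-1\ge cd/\log T$ slots of dimension $m$. There is one phase for each $a<K$ and $j\in[s]$, so $P=(K-1)s$. Blocks have length $2n$, where $n=\lfloor T/(2PN)\rfloor$. Fix $0<\epsilon\le1/(32\sqrt n)$.

Block $l$ of phase $(a,j)$ has tag $a$. Its payload is $\omega_l$ in slot $j$ and zero elsewhere. Slot $j$ of $\pi_a$ is $4\epsilon\omega_{i^\star}$, where $i^\star$ is the index of that phase. Set $\tau=3\epsilon$ and $\theta_{a,M}=0$.

Since $PN\le128(dK+Q)$, the hypotheses give $n\ge157d$. Thus $\tau\le\|\pi_a\|_2=4\epsilon\sqrt s\le1/100$. By (7), treatment $a$ has mean $\epsilon$ in block $i^\star$ and at most $-\epsilon$ in the other blocks of the phase. Condition (B) holds surely.

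The probes of phase $(a,j)$ are the plays of $a$ in phases that use slot $j$. Setting slot $j$ of $\pi_a$ to zero changes the mean of each probe by at most $4\epsilon$. The resulting divergence between transcripts is at most $8n\epsilon^2$. Pinsker's inequality bounds the total variation by $2\epsilon\sqrt n\le1/16$, which is (A).

**Regret.** At most one block contains more than $n/2$ probes of $\mathcal H$. By (A), it is block $i^\star$ with probability at most $1/64+1/16<1/4$. Exclude this event.

On $\mathcal E_1$, at least $n$ rounds of block $i^\star$ miss treatment $a$. On $\mathcal E_2$, at least $n/2$ real probes lie outside that block. In both cases the charge is at least $n\epsilon/2$. Lemma 2 now yields
$$\mathsf{Regret}(T)\ge\frac12\cdot\frac P2\cdot\frac14\cdot\frac{n\epsilon}2=\frac{Pn\epsilon}{32}.\tag{8}$$
The largest allowed $\epsilon$ gives
$$\mathsf{Regret}(T)\ge cP\sqrt{\frac T{dK+Q}}\ge\frac c{\log T}\cdot\frac{d\sqrt{KT}}{\sqrt{d+q}}.\tag{9}$$

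### C.3. Part 2: The Recourse Term

Here the hidden quantity is the benefit of the best recourse. Successive blocks favor the treatment more and more, and this benefit determines when it overtakes the default.

**Priors.** Let $k$ be the smallest odd integer with $k\ge\max\{1,\log d_M\}$, and let $\chi=2/(\pi(4k^2-1))$. For $i=0,\dots,N$, let $\nu_i$ be the law of $\cos\psi$, where $\psi\in[0,\pi]$ has density $\frac1\pi\big(1-\frac iN\cos2k\psi\big)$.

These laws are symmetric. Their moments of order below $2k$ agree, because $\cos^j\psi$ is orthogonal to $\cos2k\psi$ for $j<2k$. Since $\int_0^\pi|\cos\psi|\cos2k\psi\,d\psi=2/(4k^2-1)$, the mean absolute value under $\nu_i$ is $2/\pi-\chi i/N$.

**Construction.** There is one phase for each $a<K$, with tag $a$, and its probes are all plays of $a$. Assume for now that
$$N\le\chi\sqrt{d_M}/8.\tag{10}$$
Blocks have length $2nN$, where $n=\lfloor T/(2PN^2)\rfloor$. The hypotheses give $n\ge157d_M^2$. Fix $0<\epsilon\le d_M/(16\sqrt n)\le1/200$.

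Given $i^\star$, draw $\vartheta\in[-1,1]^{d_M}$ with i.i.d. coordinates from $\nu_{i^\star}$. Set $\theta_{a,M}=\epsilon\vartheta/(\gamma d_M)$, which has norm at most $2\epsilon$. Set $\tau=0$ and $\pi_a=(-\epsilon,0,\dots,0)$. The payload in block $l$ is $(\mu_l,0,\dots,0)$, where
$$\mu_l=2/\pi-\chi(l+\tfrac12)/N\in[0.4,1].$$
With $Y=\|\vartheta\|_1/d_M$, the best mean reward of $a$ in block $l$ is $\epsilon(Y-\mu_l)$.

Let $\mathcal G$ be the event that $Y$ is within $\chi/(4N)$ of its mean given $i^\star$. Chebyshev's inequality and (10) give $\Pr(\mathcal G^c)\le4N^2/(\chi^2d_M)\le1/16$. On $\mathcal G$, the best mean of $a$ is negative before block $i^\star$ and at least $\epsilon\chi/(4N)$ in it. This gives (B).

**Reduction to One Observation.** Put $\lambda=\epsilon\sqrt n/d_M\le1/16$, and fix all coordinates of $\vartheta$ except $\vartheta_j$. We claim that $\mathcal H$ can be simulated from one draw of $\mathcal N(\lambda\vartheta_j,1)$.

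By sufficiency of the Gaussian sample mean, this draw generates $n$ independent samples $O_r\sim\mathcal N(\epsilon\vartheta_j/d_M,1)$. Suppose the $r$th probe has $u_M=\gamma\tilde u$, so that $|\tilde u_j|\le1$. Answer it with the known part of its mean, plus $\tilde u_jO_r$, plus independent $\mathcal N(0,1-\tilde u_j^2)$ noise. This has the correct law, which proves the claim.

Relative to $\mathcal N(0,1)$, the draw has density $\sum_r\lambda^r\,\mathbb E[\vartheta_j^r]\,\mathrm{He}_r/r!$. The Hermite polynomials $\mathrm{He}_r$ are orthogonal with squared norm $r!$. Moments under $\nu_i$ and $\nu_0$ differ by at most one, so the two densities have squared $L^2$ distance at most $\sum_{r\ge2k}\lambda^{2r}/r!\le\lambda^{4k}$.

Replacing the $d_M$ coordinate laws by $\nu_0$, one at a time, therefore changes the law of $\mathcal H$ by at most $d_M\lambda^{2k}\le(e/256)^k\le1/16$ in total variation. This gives (A).

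**Regret.** On $\mathcal E_1$, at least $nN$ rounds of block $i^\star$ miss treatment $a$. The charge is then at least $n\epsilon\chi/4$.

On $\mathcal E_2$, all $n$ probes of $\mathcal H$ are real. Let $U\in[-1,1]^{d_M}$ be the average of their vectors $\tilde u$, and set $U=0$ off $\mathcal E_2$. Comparing (7) with the default, the charge on $\mathcal E_2$ is at least $n\epsilon(0.4-\vartheta^\top U/d_M)$.

The vector $U$ is a function of $\mathcal H$, $i^\star$ and the magnitudes $|\vartheta_1|,\dots,|\vartheta_{d_M}|$. Condition on all hidden data except the sign of $\vartheta_j$, which remains uniform. The reduction above bounds the conditional mean of $\vartheta_jU_j$ by the total variation between $\mathcal N(\lambda,1)$ and $\mathcal N(-\lambda,1)$. This is at most $\lambda$. So the expected charge is at least $n\epsilon(0.4\Pr(\mathcal E_2)-1/16)$.

If $\Pr(\mathcal E)\ge1/2$, one of $\mathcal E_1,\mathcal E_2$ has probability at least $1/4$. Since $\chi<0.22$, the expected charge is then at least $n\epsilon\chi/16$. Lemma 2 yields
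$$\mathsf{Regret}(T)\ge\chi Pn\epsilon/64.\tag{11}$$
Taking the largest allowed $\epsilon$ and using $N\le128(1+q)$,
$$\mathsf{Regret}(T)\ge c\chi\,\frac{d_M\sqrt{KT}}{1+q}.\tag{12}$$

If (10) fails, then
$$\frac{\chi d_M}{1+q}\le C\min\Big\{\sqrt d,\frac d{1+q}\Big\}\le\frac{Cd}{\sqrt{d+q}}.$$
In that case (9) implies (12) up to a factor of $\log T$.

### C.4. Part 3: An Imperfect LLM

Let $\eta>0$. In both constructions, the default has regret at most $\epsilon$ in every round. If $\epsilon\le\eta$, the LLM that always answers $(K,0)$ is therefore $\eta$-suboptimal. Against it, any policy is equivalent to one that makes no calls.

Apply both constructions with $Q=0$, so that $N=64$ and $Pn\ge cT$. Take $\epsilon$ to be the smaller of $\eta$ and its largest allowed value. Then (8) and (11) give the lower bounds
$$c\min\big\{\eta T,\sqrt{dKT/\log T}\big\}\qquad\text{and}\qquad c\chi\min\big\{\eta T,d_M\sqrt{KT}\big\}.$$
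The second requires (10). If (10) fails with $N=64$, then $\chi d_M\le C\sqrt d$, and the first bound implies the second up to a factor of $\log T$.

**Putting Everything Together.** Each bound holds on average over a random instance, and hence for some fixed instance. Since $\chi\ge c/\log^2T$, the largest of (9), (12) and the two bounds above proves Theorem 2. **Q.E.D.**

### C.5. Proof of Corollary 1

Each listed budget gives $\Psi(q)\le2R$. For the third, this follows from $\Psi(q)\le2dK\sqrt{T/Q}$. If the budget is at most $T$, apply Theorem 1. Otherwise, follow the LLM in every round, at regret at most $\eta T\le R$.

Conversely, Theorem 2 forces $\Psi(q)\le R$. Bounding each of the two terms of $\Psi(q)$ by $R$ gives the two stated inequalities. **Q.E.D.**
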